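# Sums of group kernels for Gaussian process metamodels: how many groups are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group kernel describes a categorical input with $L$ levels through one partition of the levels into $G$ groups. When no single partition is adequate, several group kernels can be added. We determine how large $G$ must be for such sums to reproduce every correlation matrix exactly, up to a nugget $\tau$. For any fixed $\tau>0$ the answer is $2\log^*L+O(1)$, where $\log^*$ is the iterated logarithm. Below this threshold, the optimal nugget is asymptotic to the $k$-fold logarithm $\ell_k$ of $L$ for $G=2k$, and to $\sqrt{2\ell_k/\pi}$ for $G=2k+1$. Above it, for $G=L^{o(1)}$, it is asymptotic to $\pi\sqrt3/(G-2\log^*L)^2$. These results require the variance to depend on the group. With a common variance, the number of groups must be a power of $L$, and the optimal nugget for fewer groups is given by an extremal problem for ellipsoids in polytopes.

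## 1 Introduction

This work is motivated by Gaussian process (GP) models in which a categorical input has many levels. A general kernel for such an input has too many parameters, and a successful remedy is to gather the levels into groups. The resulting block matrices were proposed by Qian et al. (2008). Roustant et al. (2020) characterized their validity and allowed the variance to depend on the group.

In practice the partition is supplied by experts or estimated by clustering (Carpintero Perez et al., 2025). However, several partitions may be relevant at once: chemical elements, for instance, can be sorted by row or by column of the periodic table. It is then natural to add one group kernel per partition. A prior on the partition also leads to a covariance of this form, as with the random partition kernels of Davies and Ghahramani (2014). This raises a question that does not seem to have been studied: *how many groups per partition are needed to reach every correlation structure?*

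If singular correlation matrices are included, at least $L/2$ groups are needed. We show that an arbitrarily small fixed nugget brings this number down to $2\log^*L+O(1)$, and we find the optimal nugget, with sharp constants, on both sides of this threshold. We also show that if each summand has a common variance, a power of $L$ is necessary. Heteroscedastic summands are therefore essential even when the target is homoscedastic.

The problem is connected with the Grothendieck constant of the complete graph, which corresponds to two groups with opposite effects, and with unbiased quantization.

Section 2 sets the notations. Section 3 states the results and compares them with earlier work. Section 4 gives two examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Background and notations

We write $\ell_1=\log L$ and $\ell_{k+1}=\log\ell_k$, and $\log^*L$ is the smallest $k$ with $\ell_k\le1$. The standard normal density and tail function are $\varphi$ and $\bar\Phi$. The Euclidean unit ball of $\mathbb R^m$ is $\mathbb B_m$, and $\langle A,T\rangle=\operatorname{tr}(AT)$ for symmetric matrices. Throughout, $G\ge2$.

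### 2.1 Group kernels and their sums

A *$G$-group kernel* is a positive semidefinite (PSD) matrix $T$ of size $L$ such that, for some map $g:\{1,\dots,L\}\to\{1,\dots,G\}$,
$$T_{u,u}=v_{g(u)},\qquad T_{u,u'}=c_{g(u),g(u')}\quad(u\ne u').$$
It is *homoscedastic* if all the $v_g$ are equal.

By Theorem 2 and Corollary 1 of Roustant et al. (2020), the matrix $\widetilde T$ of block averages of $T$ is PSD, and $T=(\widetilde T_{g(u),g(u')})_{u,u'}+T'$. Here $T'$ is block diagonal, and each block is a nonnegative multiple of a centering matrix $I_n-n^{-1}\mathbf 1\mathbf 1^\top$. Hence
$$T=\big(\langle w_{g(u)},w_{g(u')}\rangle\big)_{u,u'}+T',\tag{1}$$
where $w_1,\dots,w_G\in\mathbb R^G$ and $T'$ is a nonnegative combination of the matrices $(e_u-e_{u'})(e_u-e_{u'})^\top$. The first term is a sum of matrices $yy^\top$ in which $y$ takes at most $G$ distinct values.

**Definition.** The *optimal nugget* $\tau(L,G)$ is the smallest $\tau\ge0$ such that $R+\tau I$ is a finite sum of $G$-group kernels for every correlation matrix $R$ of size $L$. Each summand has its own partition. If the summands must be homoscedastic, we write $\tau_{\rm hom}(L,G)$.

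Equivalently, every correlation matrix whose eigenvalues are at least $\tau/(1+\tau)$ is itself such a sum.

### 2.2 Unbiased rounding

Let $X\sim\mathcal N(0,1)$ and let $X^{(r)}$ be its projection on $[-r,r]$. An *$r$-grid* is a finite set $\Gamma\subset\mathbb R$ whose convex hull contains $[-r,r]$. Between consecutive points $\gamma<\gamma'$ of $\Gamma$, set
$$q_\Gamma(x)=x^2+(x-\gamma)(\gamma'-x),$$
and set $q_\Gamma(x)=x^2$ outside the hull. This function is convex and nonnegative.

Round $X^{(r)}$ at random to a neighbouring grid point $Y$, in such a way that $E[Y\mid X]=X^{(r)}$. Then $EY^2=E\,q_\Gamma(X^{(r)})$. This is the dual quantization of Pagès and Wilbertz (2018). We define
$$Q_G(r)=\inf\{E\,q_\Gamma(X^{(r)}):\ \Gamma\text{ is an $r$-grid with at most $G$ points}\}.$$
The grid $\{-r,r\}$ shows that $Q_G(r)\le r^2$.

## 3 Representation by sums of group kernels

Subsection 3.1 gives a dual form of the problem, and Subsection 3.2 reduces it to dimension one. Subsections 3.3 and 3.4 contain the main results.

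### 3.1 A converse to block averaging

For a symmetric matrix $A$, let $\nu(A)$ be the smallest trace of a PSD matrix with the same off-diagonal entries.

**Proposition 1.** *Let $\tau\ge0$. Then $\tau\ge\tau(L,G)$ if and only if $\nu(A)\le(1+\tau)\operatorname{tr}A$ for every symmetric $A$ such that $\langle A,T\rangle\ge0$ for all $G$-group kernels $T$. The same holds for $\tau_{\rm hom}$ and homoscedastic kernels.*

**Remark 1.** For $G\ge3$, by (1), the condition on $A$ in the first statement means that its matrix of block averages is PSD for *every* partition into at most $G$ groups. Thus $\tau(L,G)$ also measures how well block averaging certifies positivity for a matrix with no block structure.

### 3.2 A Gaussian model for sums of group kernels

Rounding each coordinate of a Gaussian vector to one of $G$ values creates a random partition of the levels, and hence a random group kernel. The homoscedastic case requires a vector version of this construction. We call an $m\times m$ matrix $S$ *$G$-admissible* if the ellipsoid $S\mathbb B_m$ lies in the convex hull of $G$ points of $\mathbb B_m$.

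**Proposition 2.** *Let $X$ be standard normal in $\mathbb R^m$, let $X^{(r)}$ be its projection on $r\mathbb B_m$, and assume that*
$$\rho:=\frac{E|X^{(r)}|^2}{m}-2r\sqrt{L\;P(|X|>r)\;E|X-X^{(r)}|^2}>0 .$$

*(i) If $m=1$, then $1+\tau(L,G)\le Q_G(r)/\rho$.*

*(ii) If $S\neq0$ is $G$-admissible of size $m$, then $1+\tau_{\rm hom}(L,G)\le r^2/(\rho\|S\|_F^2)$.*

For $m=1$, the inequality $\bar\Phi(r+x)\le\bar\Phi(r)e^{-rx}$ gives $E|X-X^{(r)}|^2\le4\bar\Phi(r)/r^2$. Therefore
$$\rho\ge E(X^{(r)})^2-4\sqrt{2L}\,\bar\Phi(r).\tag{2}$$

The next result shows that no other way of choosing partitions and kernels is asymptotically better than (i).

**Theorem 1.** *Fix $0<\alpha\le1/40$. For all sufficiently large $L$ and all $G\ge2$,*
$$1+\tau(L,G)\ge(1-3L^{-\alpha})\,Q_G\Big(\sqrt{(1-20\alpha)\log L}\Big).\tag{3}$$
*Moreover, $1+\tau(L,G)\sim Q_G(\sqrt{\log L})$ as $L\to\infty$, uniformly in $G\ge2$.*

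### 3.3 Group-dependent variances

**Theorem 2.** *Let $L\to\infty$. The integers $k\ge1$ and $G$ may depend on $L$.*

*(i) If $\ell_k\to\infty$, then*
$$\tau(L,2k)\sim\ell_k,\qquad\tau(L,2k+1)\sim\sqrt{2\ell_k/\pi}.$$

*(ii) If $G-2\log^*L\to+\infty$ and $\log G=o(\log L)$, then*
$$\tau(L,G)\sim\frac{\pi\sqrt3}{(G-2\log^*L)^2}.$$

In regime (i), each additional pair of groups adds one logarithm. An asymptotically optimal grid is $\{\pm\sqrt{\ell_1},\dots,\pm\sqrt{\ell_k}\}$, together with $0$ when $G$ is odd.

**Corollary 1.** *Fix $\tau>0$. The smallest $G$ such that $\tau(L,G)\le\tau$ is $2\log^*L+O_\tau(1)$.*

### 3.4 A common variance

Let $\omega_G$ be the supremum of $\|S\|_F^2$ over $G$-admissible matrices of all sizes. Geometrically, one maximizes the sum of squared semi-axes of a centered ellipsoid inside a polytope with $G$ vertices in the unit ball.

**Theorem 3.** *If $L\to\infty$ and $\log G=o(\log L)$, then*
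$$\tau_{\rm hom}(L,G)\sim\frac{\log L}{\omega_G}.$$
*Moreover $\omega_2=\omega_3=\omega_4=1<\omega_5$, and $\omega_G\sim2\log G$ as $G\to\infty$.*

**Corollary 2.** *Fix $\tau>0$. There is $c>0$ such that, for large $L$, $\tau_{\rm hom}(L,G)\le\tau$ implies $G\ge L^c$.*

Table 1 compares the two models. To leading order, four homoscedastic groups are no better than two.

| Number of groups | $\tau(L,G)$ | $\tau_{\rm hom}(L,G)$ |
|---|---|---|
| $4$ | $\log\log L$ | $\log L$ |
| $5$ | $\sqrt{(2/\pi)\log\log L}$ | $(\log L)/\omega_5$ |
| $6$ | $\log\log\log L$ | $(\log L)/\omega_6$ |
| $\log^*L\ll G=L^{o(1)}$ | $\pi\sqrt3/G^2$ | $(\log L)/(2\log G)$ |

*Table 1: Asymptotic equivalents of the optimal nugget.*

### 3.5 Related works

Suppose that the summands are restricted to multiples of $yy^\top$ with $y\in\{-1,1\}^L$. The optimal value of $1+\tau$ is then the Grothendieck constant of the complete graph. It is $O(\log L)$ by truncated Gaussian rounding (see e.g. Charikar and Wirth, 2004), and Alon et al. (2006) proved a lower bound of the same order. Wu and Yang (2026) showed that it is asymptotic to $\log L$, which already gives our upper bounds for $G=2$.

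Our proofs use two ideas from this literature: truncated rounding, and test forms that force a vector to be nearly linear on a point configuration. With two or three groups the grid has a single scale, as in that theory. The contribution here is the treatment of general $G$: the hierarchy that starts at four groups, the threshold $2\log^*L$, and Theorem 3. The lower bounds must now hold for group effects that are unbounded and chosen freely in each summand.

Other extensions of the Grothendieck inequality impose different constraints. Briët et al. (2014) bound the dimension of the vectors, not their number. Khot and Naor (2013) assign $G$ prescribed vectors, but for PSD forms, where the constant does not depend on $L$.

Quantization ranges that grow like a tower of exponentials, and the resulting $\log^*$, appear in the gradient quantizer of Mayekar and Tyagi (2019). The constant $\pi\sqrt3=\frac16(\int\varphi^{1/3})^3$ is the Gaussian value of the high-resolution formula that Pagès and Wilbertz (2018) proved for bounded distributions.

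## 4 Examples

**Example 1 (a nugget is necessary).** Take the ordinal cosine kernel $R_{u,u'}=\cos(\vartheta_u-\vartheta_{u'})$, with distinct $\vartheta_u\in[0,\pi)$. A nonzero vector in its range is a sampled sinusoid, so it takes each value at most twice. If $R$ is a sum of $G$-group kernels, then by (1) its range contains a nonzero vector with at most $\max(G,3)$ values. For $L>6$ this forces $G\ge L/2$.

**Example 2 (five groups).** The application of Roustant et al. (2020) has $L=94$ and $G=5$. Take $r=3.5$ and $\Gamma=\{0,\pm1.2,\pm r\}$, so that $q_\Gamma(x)=1.2|x|+r(|x|-1.2)_+$ on $[-r,r]$. Then $Q_5(r)\le1.3502$, and (2) gives $\rho\ge0.9863$. Hence $\tau(94,5)<0.369$. Every correlation matrix of size 94 with eigenvalues at least $0.27$ is thus exactly a sum of 5-group kernels. With $r=4.5$, the same computation gives $\tau(10^6,5)<0.5$.

## 5 Conclusion

Sums of group kernels with about $2\log^*L$ groups reproduce every correlation matrix whose eigenvalues are bounded away from zero. This number is optimal up to an additive constant, and it becomes a power of $L$ under a common variance.

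These results concern what the model can express, not how many parameters it uses: the number of summands may be large. Its tradeoff with $G$ is a natural next question. We have also not determined the exponent in Corollary 2, nor whether Theorem 2(ii) extends to all $G=o(L)$.

## Appendix

**Proof of Proposition 1.** For a fixed partition, the kernels form a closed convex cone. There are finitely many partitions, and the trace of a PSD summand is at most the trace of the sum. So the cone of sums is closed.

By separation, this cone contains every $R+\tau I$ if and only if $\min_R\langle A,R\rangle+\tau\operatorname{tr}A\ge0$ for all $A$ as in the statement. Semidefinite duality gives
$$\min_R\langle A,R\rangle=\operatorname{tr}A-\nu(A),$$
which proves the claim. Both programs are strictly feasible, so they have optimal solutions $R$ and $B$. These satisfy $B\succeq0$, $B-A$ diagonal, $\operatorname{tr}B=\nu(A)$ and $BR=0$. ∎

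**Proof of Proposition 2.** Let $A$ be as in Proposition 1, with optimal solutions $R$ and $B$. We may assume that $A_{u,u}\ge0$. In case (i), this holds because $e_ue_u^\top$ is a 2-group kernel. In case (ii), the diagonal of $A$ may be replaced by its average, which is nonnegative because $I$ is a homoscedastic kernel.

Let $X_1,\dots,X_L\in\mathbb R^m$ be centered and jointly Gaussian, with $E[X_uX_{u'}^\top]=R_{u,u'}I_m$. Put $\xi_u=X_u-X_u^{(r)}$. Conditionally on these vectors, draw independent $Y_u$ with means $SX_u^{(r)}$, as follows.

- In case (i), set $S=1$ and round on an $r$-grid $\Gamma$ with at most $G$ points. Let $T_{u,u'}=Y_uY_{u'}$ and $V=E\,q_\Gamma(X^{(r)})$.
- In case (ii), take $Y_u\in\{rw_1,\dots,rw_G\}$, where the $w_g\in\mathbb B_m$ witness admissibility. Let $T_{u,u'}=\langle Y_u,Y_{u'}\rangle$ for $u\ne u'$, and $T_{u,u}=V=r^2$.

In both cases $T$ is a kernel of the required type, and $ET_{u,u}=V$. Since $BR=0$, we have $\sum_{u'}B_{u,u'}X_{u'}=0$ almost surely. Therefore
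$$0\le E[\langle A,T\rangle\mid X]=\sum_uA_{u,u}E[T_{u,u}\mid X]+\sum_{u,u'}B_{u,u'}\langle S\xi_u,S\xi_{u'}\rangle-\sum_uB_{u,u}|SX_u^{(r)}|^2.\tag{4}$$

Let $p=P(|X_u|>r)$ and $\sigma=\|S\|_F^2$. For $s>0$, let $\Omega$ be the event that at most $s$ of the $\xi_u$ are nonzero. Markov's inequality gives $P(\Omega^c)\le Lp/s$.

On $\Omega$, the middle sum in (4) is at most $\sigma s\sum_uB_{u,u}|\xi_u|^2$, by $B_{u,u'}^2\le B_{u,u}B_{u',u'}$ and Cauchy–Schwarz. By isotropy,
$$E\big[\mathbf 1_\Omega|SX_u^{(r)}|^2\big]\ge\sigma E|X^{(r)}|^2/m-\sigma r^2Lp/s.$$
Multiplying (4) by $\mathbf 1_\Omega$ and taking expectations gives
$$\sigma\Big(\frac{E|X^{(r)}|^2}m-\frac{r^2Lp}s-sE|\xi_1|^2\Big)\operatorname{tr}B\le V\operatorname{tr}A.$$
For the best $s$, the bracket equals $\rho$. Proposition 1 concludes the proof. ∎

**A test matrix for the lower bounds.** Fix $0<\alpha\le1/40$, take $L$ large, and set
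$$\varepsilon=L^{-\alpha},\qquad r=\sqrt{(1-20\alpha)\log L},\qquad N=\lfloor\sqrt L\rfloor,\qquad d=\lceil\varepsilon^{-5}\rceil.$$
Then $\bar\Phi(r)\le\varepsilon^2$, and
$$N\bar\Phi(r)\ \text{ and }\ N\bar\Phi(r+1)\ \text{ are both }\ \varepsilon^{-10}L^{o(1)}.\tag{5}$$

**Lemma 1.** *There are $a_1,\dots,a_N\in\mathbb R^d$ with $|a_i|^2\le(1+\varepsilon)d$ such that, for every unit vector $z$ and every $s\le r+1$,*
$$N^{-1}\#\{i:\langle z,a_i\rangle>s\}\ge(1-\varepsilon^2)\bar\Phi(s).$$

*Proof.* Draw the $a_i$ independently from the standard normal law $P$, and let $P_N$ be their empirical law. The norm condition fails with probability at most $Ne^{-d\varepsilon^2/8}\to0$.

We use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). It states that the probability that some open half-space $H$ satisfies $P(H)-P_N(H)>\eta\sqrt{P(H)}$ is at most $4(2N+1)^{d+1}e^{-N\eta^2/4}$. Take $\eta^2=\varepsilon^4\bar\Phi(r+1)$. By (5), $N\eta^2=\varepsilon^{-6}L^{o(1)}$, so this probability also tends to $0$. ∎

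Principal submatrices of group kernels are group kernels. We may therefore work with $N^2\le L$ levels $u=(i,j)$, where $1\le i,j\le N$. For $y\in\mathbb R^{N^2}$, set
$$\mu(y)=N^{-2}\sum_uy_u^2,\qquad\bar y_i=N^{-1}\sum_jy_{(i,j)},\qquad\delta(y)=\min_{z\in\mathbb R^d}N^{-1}\sum_i(\bar y_i-\langle z,a_i\rangle)^2.$$
Lemma 1 with $s=1$, applied to $\pm z$, gives $\Sigma:=N^{-1}\sum_ia_ia_i^\top\succeq I/4$. So the minimizer is $z(y)=\Sigma^{-1}N^{-1}\sum_i\bar y_ia_i$. Put $\zeta(y)=|z(y)|^2$. For $y=e_u-e_{u'}$ with $u\neq u'$,
$$\zeta(y)\le128\,d/N^4\le\varepsilon\mu(y).\tag{6}$$

Each of $\mu,\delta,\zeta$ is a nonnegative quadratic form $f$. We extend it linearly to symmetric matrices by $f[yy^\top]=f(y)$.

Let $R_0$ have entries $\langle a_i,a_{i'}\rangle/((1+\varepsilon)d)$, and let $R$ be obtained by raising its diagonal entries to $1$. For $\tau\ge0$, put $K=1+\tau$ and $M=R+\tau I$. Then $R_0\preceq M\preceq R_0+KI$.

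Summing over the $d$ coordinates of the $a_i$ gives $\delta[R_0]=0$ and $\zeta[R_0]=1/(1+\varepsilon)$. Also, $N^2\delta(y)$ is the squared norm of an orthogonal projection of $y$ of rank at most $N$, so $\delta[I]\le1/N$. Hence
$$\mu[M]=K,\qquad\delta[M]\le K/N,\qquad\zeta[M]\ge1/(1+\varepsilon).\tag{7}$$

**Proof of Theorem 1.** Let $\kappa=(1-\varepsilon)Q_G(r)$, which is at most $\log L$. We claim that
$$\kappa\,\zeta(y)\le\mu(y)+\varepsilon N\delta(y)\tag{8}$$
for $y=e_u-e_{u'}$, and for every $y$ whose set of values $\Gamma$ has at most $G$ elements.

The first case follows from (6). In the second, we may assume by homogeneity that $z=z(y)$ is a unit vector. We may also assume that $\delta(y)\le\log L/(\varepsilon N)$, since (8) is otherwise clear. By (5), the proportion of indices with $|\bar y_i-\langle z,a_i\rangle|>\varepsilon^2$ is then at most $\log L/(\varepsilon^5N)\le\varepsilon^2\bar\Phi(r)$.

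Since $\varphi/\bar\Phi\le r+2$ on $(-\infty,r+1]$, Lemma 1 gives, for $s\le r$ and either sign,
$$N^{-1}\#\{i:\pm\bar y_i>s\}\ge(1-\varepsilon^2)\bar\Phi(s+\varepsilon^2)-\varepsilon^2\bar\Phi(r)\ge\big(1-(r+4)\varepsilon^2\big)\bar\Phi(s).$$
Taking $s=r$ shows that $\Gamma$ is an $r$-grid. It also follows that the empirical law of the $\bar y_i$ gives each open half-line at least $1-\varepsilon$ times its mass under the law of $X^{(r)}$. For half-lines containing $[-r,r]$, this uses $\bar\Phi(-r)\ge1-\varepsilon^2$.

Each set $\{q_\Gamma>\lambda\}$ is either $\mathbb R$ or a disjoint union of two open half-lines. Jensen's inequality and integration over $\lambda\ge0$ thus give
$$\mu(y)=N^{-2}\sum_uq_\Gamma(y_u)\ge N^{-1}\sum_iq_\Gamma(\bar y_i)\ge(1-\varepsilon)E\,q_\Gamma(X^{(r)})\ge\kappa.$$
This proves (8).

Now take $\tau=\tau(L,G)$. By (1), inequality (8) extends linearly to $M$. Then (7) gives $\kappa\le(1+\varepsilon)^2K$, which implies (3).

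For the equivalence, we first note that
$$Q_G(\lambda r)\le\lambda^2Q_G(r)\qquad(\lambda\ge1).$$
Indeed, $q_{\lambda\Gamma}(\lambda x)=\lambda^2q_\Gamma(x)$, and the symmetric variables $X^{(\lambda r)}$ and $\lambda X^{(r)}$ satisfy $|X^{(\lambda r)}|\le\lambda|X^{(r)}|$. It remains to use that the even part of a convex function is nondecreasing on $[0,\infty)$.

So (3) gives $K\ge(1-3\varepsilon)(1-20\alpha)Q_G(\sqrt{\log L})$, with $\alpha$ arbitrarily small. Conversely, at radius $\sqrt{\log L}$, inequality (2) gives $\rho\ge1-O(1/\sqrt{\log L})$, and Proposition 2(i) applies. ∎

**Proof of Theorem 2.** Let $\psi(t)=E(X-t)_+=\int_t^\infty\bar\Phi$. For $t>0$, we have $\psi(t)\le\varphi(t)\min(1,t^{-2})$ and $\psi(t+1)\le e^{-1/2}\psi(t)$. Also $\log\psi(t)\sim-t^2/2$ as $t\to\infty$. Given an $r$-grid $\Gamma$, let $Y$ be the rounded variable and $V=EY^2$.

**Lemma 2.** *For $0<\theta<1$ there is $C_\theta\ge2$ with the following property. If $\ell_k\ge C_\theta$, $r\ge\theta\sqrt{\ell_1}+1$ and $V\le2\ell_k$, then $\Gamma$ has at least $k$ points above $\theta\sqrt{\ell_k}$ and at least $k$ points below $-\theta\sqrt{\ell_k}$.*

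*Proof.* For $0<a\le r-1$, let $b$ be the smallest point of $\Gamma$ above $a$. Then $(Y-a)_+\le Y^2/b$. By Jensen's inequality,
$$V/b\ge E(X^{(r)}-a)_+=\psi(a)-\psi(r)\ge\psi(a)/3.$$
For $a=\theta\sqrt{\ell_j}$ with $2\le j\le k$, and $C_\theta$ large enough, this gives
$$b\le6\ell_j/\psi(\theta\sqrt{\ell_j})\le\theta e^{\ell_j/2}=\theta\sqrt{\ell_{j-1}}.$$
So $\Gamma$ meets each of the $k-1$ intervals $(\theta\sqrt{\ell_j},\theta\sqrt{\ell_{j-1}}]$. It also has a point in $[r,\infty)$. The negative side is symmetric. ∎

*Upper bound in (i).* Let $t_j=\sqrt{\ell_j}$ and $\Gamma=\{\pm t_1,\dots,\pm t_k\}$. On $[-t_1,t_1]$,
$$q_\Gamma(x)\le t_k^2+\sum_{j=2}^k2t_{j-1}(|x|-t_j)_+.$$
If $0$ is added to the grid, the term $t_k^2$ may be replaced by $t_k|x|$. Since $t_{j-1}\varphi(t_j)=(2\pi)^{-1/2}$, the sum has Gaussian expectation at most $\sum_{j\le k}2/\ell_j\le4/\ell_k$. Thus
$$Q_{2k}(t_1)\le\ell_k+4/\ell_k,\qquad Q_{2k+1}(t_1)\le\sqrt{2\ell_k/\pi}+4/\ell_k,$$
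and Theorem 1 applies.

*Lower bound in (i).* Take $r=\sqrt{\ell_1}$, fix $\theta<1$ and put $t=\theta\sqrt{\ell_k}$. Consider an $r$-grid with at most $2k+1$ points and $V\le2\ell_k$. If it has no point in $[-t,t]$, then $V\ge t^2$. By Lemma 2, this is always the case when it has at most $2k$ points.

Otherwise it has exactly one point $\gamma$ in $[-t,t]$. We may assume that $V\le\sqrt{\ell_k}$, and then $|\gamma|\le\sqrt V=o(t)$. Since $|Y-\gamma|\le(1+|\gamma|/t)Y^2/t$,
$$(1+o(1))\,V/t\ge E|Y-\gamma|\ge E|X^{(r)}-\gamma|\ge E|X^{(r)}|\longrightarrow\sqrt{2/\pi}.$$
Letting $\theta\to1$ and using Theorem 1 proves (i).

For (ii), put $n=G-2\log^*L$. We use the identity
$$V=E(X^{(r)})^2+E\big[q_\Gamma(X^{(r)})-(X^{(r)})^2\big].\tag{9}$$
A grid cell of length $h$ inside $[-r,r]$ contributes between $\frac{h^3}6\min\varphi$ and $\frac{h^3}6\max\varphi$ to the last term, with extrema taken over the cell. Note also that $(\int_{\mathbb R}\varphi^{1/3})^3=6\pi\sqrt3$.

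*Lower bound in (ii).* Apply (3) with $\alpha=1/40$, so that $r^2=\ell_1/2$. Fix $t>0$, and let $k$ be the largest integer with $\ell_k\ge\max(C_{1/2},4t^2)$. Then $k\ge\log^*L-O_t(1)$. By Lemma 2, an $r$-grid with at most $G$ points and $V\le2$ has at most $n+O_t(1)$ points in $[-t,t]$.

Add to the grid a fixed subdivision of $[-t,t]$, which can only decrease $q_\Gamma$. There are still at most $n+O(1)$ cells in $[-t,t]$. By Hölder's inequality, they contribute at least
$$\frac16\sum h^3\min\varphi\ \ge\ \frac{\big(\sum h\min\varphi^{1/3}\big)^3}{6(n+O(1))^2}.$$
For $t$ large and a fine subdivision, the numerator is arbitrarily close to $6\pi\sqrt3$. Finally, $L^{-\alpha}$ and $1-E(X^{(r)})^2$ are $o(n^{-2})$, because $n=L^{o(1)}$. Hence $\liminf n^2\tau(L,G)\ge\pi\sqrt3$.

*Upper bound in (ii).* Fix an integer $t\ge4$. Put $n_0=\lfloor(1-2^{3-t})n\rfloor$ and $J=\lceil\log n/\log2\rceil$. We build a symmetric grid in three parts, and bound the contribution of each to the last term of (9).

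1. Cut $[-t,t]$ into $n_0$ cells with equal integrals of $\varphi^{1/3}$. Their lengths tend to $0$, so they contribute at most $(1+o(1))\pi\sqrt3/n_0^2$.
2. For $t\le j<J$, cut $[j,j+1]$ and its mirror image into $\lceil n2^{-j}\rceil$ equal cells each. They contribute at most $n^{-2}\sum_{j\ge t}4^j\varphi(j)$.
3. Put $s_0=J$ and $s_{i+1}=e^{s_i}$, and add the points $\pm s_i$ for $1\le i\le\log^*L$. Since $s_i\ge J+i$, these cells contribute at most
$$2\sum_is_{i+1}\psi(s_i)\le2\sum_{j\ge J}e^{j-j^2/2}=o(n^{-2}).$$

For large $n$, the number of points is at most $n_0+1+2^{2-t}n+2J+2\log^*L\le G$. Take for $r$ the largest grid point. Then $r\ge L$, so (2) gives $\rho=1-o(L^{-2})$. Applying Proposition 2(i) and letting $t\to\infty$ gives $\limsup n^2\tau(L,G)\le\pi\sqrt3$. ∎

**Proof of Corollary 1.** Let $G_L$ be the smallest such $G$. Suppose that $G_L-2\log^*L\to-\infty$ along a subsequence. Then $\ell_{\lfloor G_L/2\rfloor}\to\infty$, and Theorem 2(i) gives $\tau(L,G_L)\to\infty$, a contradiction.

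Suppose instead that $G_L-2\log^*L\to+\infty$ along a subsequence. Then some $G<G_L$ satisfies the assumptions of Theorem 2(ii). So $\tau(L,G)\to0$, which contradicts minimality. ∎

**Proof of Theorem 3.**

*The constants for large $G$.* Let $S$ be admissible, with points $w_g$, and let $X$ be standard normal. Then $|S^\top X|\le\max_g\langle w_g,X\rangle$, so $E|S^\top X|\le\sqrt{2\log G}$. The map $x\mapsto|S^\top x|$ is 1-Lipschitz, so its Gaussian variance is at most $1$. Hence $\omega_G\le2\log G+1$.

Conversely, fix $0<b<1$. The unit sphere of $\mathbb R^m$ can be covered by $(1-b^2)^{-m/2+o(m)}$ caps $\{x:\langle x,w\rangle\ge b\}$ with $|w|=1$ (Wyner, 1967). The convex hull of their centers contains $b\mathbb B_m$. So $bI_m$ is $G$-admissible for some $m\sim2\log G/|\log(1-b^2)|$. Letting $b\to0$ gives $\omega_G\sim2\log G$.

*The constants for small $G$.* The segment $[-1,1]$ gives $\omega_G\ge1$, and the regular pentagon gives $\omega_5\ge2\cos^2(\pi/5)>1$.

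Let $G\le4$. After projection on the range of $S$, the polytope is a full-dimensional simplex or a planar quadrilateral.

- For a simplex, write the barycentric coordinates of $Sx$ as $p_g+\langle b_g,x\rangle$. They are nonnegative on the unit ball, so $|b_g|\le p_g$. Since $S=\sum_gw_gb_g^\top$, we get $\|S\|_F\le\sum_gp_g=1$.
- A quadrilateral has a vertex $w$ with angle at most $\pi/2$. It lies in a right-angled sector with apex $w$, whose outer normals $x_1,x_2$ are orthonormal. Then $|S^\top x_i|\le\langle w,x_i\rangle$, so $\|S\|_F^2\le|w|^2\le1$.

*Upper bound.* Passing to subsequences, we may assume that $G$ is constant or tends to infinity. Fix $0<\eta<1$. In both cases there is an admissible $S$ with $\|S\|_F^2\ge(1-\eta)\omega_G$ and size $m=o(\log L)$.

Take $r=\sqrt m+\sqrt{(1+\eta)\log L}$. The inequality $P(|X|>\sqrt m+x)\le e^{-x^2/2}$ shows that, for large $L$, both $P(|X|>r)$ and $E|X-X^{(r)}|^2$ are at most $L^{-(1+\eta)/2}$. Hence $\rho\to1$, and Proposition 2(ii) gives
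$$1+\tau_{\rm hom}(L,G)\le\Big(\frac{1+\eta}{1-\eta}+o(1)\Big)\frac{\log L}{\omega_G}.$$

*Lower bound.* We return to the test matrix and its parameters. Let $T$ be a $G$-group kernel with unit diagonal, written as in (1). We may take $|w_g|\le1$ for all $g$.

For $x\in\mathbb R^G$, put $y_x=(\langle x,w_{g(u)}\rangle)_u$ and $h(x)=\max_g\langle x,w_g\rangle$. Define the $G\times d$ matrix $Z$ by $z(y_x)=Z^\top x$. By (1) and (6),
$$\zeta[T]\le\|Z\|_F^2+\varepsilon,\qquad\delta(y_x)\le\delta[T]\,|x|^2.$$
All entries of $y_x$ are at most $h(x)$. On the other hand, by Lemma 1, a proportion at least $\bar\Phi(r)/2$ of the indices satisfy $\langle Z^\top x,a_i\rangle\ge r|Z^\top x|$. The definition of $\delta$ therefore gives
$$r|Z^\top x|\le h(x)+\beta|x|,\qquad\text{where }\beta^2=2\delta[T]/\bar\Phi(r).$$

Let $S=r(ZZ^\top)^{1/2}$, and let $F$ be spanned by its eigenvectors with eigenvalues above $\beta/\varepsilon$. For $x\in F$, we obtain $(1-\varepsilon)|Sx|\le h(x)$. This inequality between support functions shows that the restriction of $(1-\varepsilon)S$ to $F$ is $G$-admissible, with the projections of the $w_g$ as points. There are at most $G$ other eigenvalues, each at most $\beta/\varepsilon$. Hence
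$$r^2\zeta[T]\le\frac{\omega_G}{(1-\varepsilon)^2}+\varepsilon r^2+\frac{2G\,\delta[T]}{\varepsilon^2\bar\Phi(r)}.$$

For $\tau=\tau_{\rm hom}(L,G)$, the matrix $M$ is a nonnegative combination of such kernels, with total weight $K$. By (7),
$$\frac{r^2}{1+\varepsilon}\le K\Big(\frac{\omega_G}{(1-\varepsilon)^2}+\varepsilon r^2+\frac{2G}{\varepsilon^2N\bar\Phi(r)}\Big).$$
The last two terms tend to $0$, by (5) and $G=L^{o(1)}$. Thus $K\ge(1-20\alpha-o(1))\log L/\omega_G$. Since $\alpha$ and $\eta$ are arbitrarily small and $\log L/\omega_G\to\infty$, the theorem follows. ∎

**Proof of Corollary 2.** Otherwise, there is a sequence with $L\to\infty$, $\log G=o(\log L)$ and $\tau_{\rm hom}(L,G)\le\tau$. This contradicts Theorem 3, since $\omega_G\le2\log G+1$. ∎
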